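\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eqd}{\overset{\mathrm{law}}{=}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Identifiability\\ for Multi-view Co-expression Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gene network inferred from several studies is meaningful only if the
distribution of the data determines it. Pandeva et al.\ established such a
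guarantee for linear mixtures of multivariate $t$-distributed gene loadings,
using the characterization theory of the Gaussian law. We prove it by
evaluating one limit: the sample loadings are the directions in which the
density of the data decays most slowly. The argument uses no characteristic
functions, no derivatives and no characterization theorem. We also give a short
proof of the extension to elliptical loadings, without moment assumptions and
without the theorems of Darmois--Skitovich, Marcinkiewicz or Cram\'er. Our
statements include the unavoidable sign and labeling ambiguities that the
original ones omit.
\end{abstract}

\section{Introduction}

Gene co-expression networks record which genes act together in a cell. They are
often estimated from transcriptome data pooled over laboratories, where the
samples are correlated and differ in experimental design. Dependence between
genes must then be separated from dependence between samples, and it is not
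obvious that this can be done in only one way.

\citet{pandeva} address this with the MVTLASSO model. Each data set, or
\emph{view}, is a linear mixture of independent $t$-distributed vectors. Some of
these are noise, and the others share a dispersion matrix whose inverse encodes
the network. Their main theorem says that the parameters are identifiable up to
scale and order. Its proof rests on results of \citet{klr}, which in turn rest
on functional equations for characteristic functions and on Marcinkiewicz's
theorem.

This note reads the theorem directly off the density, which is a product with
one factor for each latent vector. Along a ray, each factor either stays
constant or decays like a fixed power. The decay rate therefore counts the
latent vectors that the ray moves, and the slowest rays move exactly one.
Section~\ref{sec:model} states the model and the result,
Appendix~\ref{app:related} compares the argument with earlier ones, and
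Appendix~\ref{app:t} contains the entire proof. Appendix~\ref{app:ell}, which
that proof does not use, treats the elliptical extension.

\section{Co-Expression Inference from Heavy-Tailed Mixtures}
\label{sec:model}

We first recall the model of \citep[Definition~2.1]{pandeva} for $p$ genes and
$D$ views.

\begin{definition}
\label{def:model}
For $d=1,\dots,D$, the data matrix $\bX_d\in\R^{p\times n_d}$ is
\[
  \bX_d=\bS_dA_d+\bZ_dB_d=\bY_dM_d,\qquad
  \bY_d:=(\bS_d\mid\bZ_d),\qquad
  M_d:=\begin{pmatrix}A_d\\ B_d\end{pmatrix},
\]
where
\begin{enumerate}
\item $M_d$ is non-random and invertible, and the columns of $\bY_d$ are
  independent;
\item the $k_d$ \emph{signal} columns, those of $\bS_d$, have law
  $t_p(\nu,\mu_d,\Sigma)$, where $\nu>2$ and $\Sigma$ is positive definite and
  not a multiple of $\I_p$;
\item the $r_d=n_d-k_d$ \emph{noise} columns, those of $\bZ_d$, have law
  $t_p(\nu,0,\sigma_d^2\I_p)$ with $\sigma_d>0$.
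\end{enumerate}
\end{definition}

The edges of the network are the nonzero off-diagonal entries of $\Sigma^{-1}$.
The sparsity prior on this matrix plays no role in identifiability, so we leave
it out. Blocks may be empty. As is implicit in \citep{pandeva}, nothing is
asserted about a parameter that belongs to no column, such as $\sigma_d$ when
$r_d=0$.

\subsection{Identifiability Guarantees}

A tilde marks the objects of a second representation. A \emph{signed
permutation matrix} is a permutation matrix in which some ones may be replaced
by $-1$.

\begin{proposition}
\label{prop:main}
Two representations as in Definition~\ref{def:model} satisfy
$\bX_d\eqd\tilde\bX_d$ for all $d$ if and only if $\tilde\nu=\nu$ and, for all
$d$, $\tilde k_d=k_d$ and
\begin{equation}
\label{eq:main}
\begin{aligned}
  \tilde A_d&=c\,P_dA_d, &\qquad \tilde\Sigma&=\Sigma/c^2, &\qquad
  \tilde\mu_d&=\varepsilon_d\,\mu_d/c,\\
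  \tilde B_d&=c_d\,R_dB_d, & \tilde\sigma_d^2&=\sigma_d^2/c_d^2,
\end{aligned}
\end{equation}
for some constants $c,c_1,\dots,c_D>0$, signs $\varepsilon_d$ and signed
permutation matrices $P_d,R_d$, where all nonzero entries of $P_d$ equal
$\varepsilon_d$ if $\mu_d\ne0$.
\end{proposition}

In particular, one constant $c$ serves all views, and the network is
identified. This is \citep[Proposition~2.1]{pandeva} with the signs made
explicit, together with its converse.

\begin{remark}
\label{rem:signs}
The statement in \citep{pandeva} has ordinary permutation matrices and
$\varepsilon_d=1$. This is false without a sign convention. Replacing
$(\bZ_d,B_d)$ by $(-\bZ_d,-B_d)$ preserves the model and the data, whereas
$-B_d=c_dR_dB_d$ forces $c_dR_d=-\I$. The same applies to $(\bS_d,A_d,\mu_d)$.

Sign changes bring any representation into a form in which the following
vectors have a positive first nonzero entry: every row of $B_d$; the vector
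$\mu_d$ if $\mu_d\neq0$; and every row of $A_d$ if $\mu_d=0$. For two
representations in this form, all signs in \eqref{eq:main} must be $+1$, which
gives the statement exactly as printed.
\end{remark}

\section{Discussion}

The heavy tails that make MVTLASSO robust also explain why it is identifiable.
They single out the rows of the mixing matrices, after which only means and
covariances remain to be compared. A general elliptical law has no such explicit
tails. There the simplification comes from the rank assumption, which allows
three finite differences to isolate a latent vector, however many there are.
Both arguments concern the population distribution. Whether the first has a
useful finite-sample version is left open.

\appendix

\section{Related Work}
\label{app:related}

The substance of Proposition~\ref{prop:main} is that the rows of $M_d$ are
determined up to scale and order. This is an instance of the uniqueness of
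independent component analysis (ICA), and three lines of work bear on it.

\emph{Characterization theorems} give the standard proof. \citet{comon} uses the
Darmois--Skitovich theorem, and \citet{pandeva} use
\citep[Lemmas~10.2.2 and~10.2.4]{klr}. A recent self-contained account is due to
\citet{forre}. Finite differences eliminate the sources one at a time,
Fr\'echet's functional equation shows that the remaining log-characteristic
function is a polynomial, and Marcinkiewicz's theorem lowers its degree to two.
This theory also covers mixing matrices without full row rank, which do not
occur in \citep{pandeva}.

\emph{Hessian arguments} \citep{lin,theis} give the simplest earlier proof known
to us. Independence makes the Hessian of the log-density, or of the
log-characteristic function, diagonal. Comparing the Hessians in two coordinate
systems yields a differential equation for any source that is mixed, and solving
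it shows that the source is Gaussian. This requires two derivatives, so it
applies to the $t$-model but not directly to every elliptical law.

\emph{Geometric methods} use the fact that mixtures of sparse or heavy-tailed
sources concentrate along the mixing directions; see \citep{bofill} and, for
extremes, \citep{bodik}. In a similar spirit, \citet{manring} identify
Laplace-like sources from the kinks of their densities.

Lemma~\ref{lem:rays} turns this familiar geometric picture into an exact formula
for the $t$-model. It describes the rows in terms of the density, so there is no
equation to derive or solve and no Gaussian case to exclude. We have not seen
this proof elsewhere. Lemma~\ref{lem:three} is a known statement, and its proof
uses the classical difference method (for two variables, see
\citep[Section~III.4]{feller}). It can also be read as a derivative-free version
of the Hessian argument. Our contribution there is only the choice of three
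directions, which gives degree two at once.

\section{Identifiability}

We write $Y_j$ for the columns of $\bY$ and $m_j$ for the rows of $M$, so that
$\bY M=\sum_jY_jm_j$. The location and dispersion of $Y_j$ are $\rho_j$ and
$\Phi_j$, and $e_1,e_2,\dots$ are the standard basis column vectors.

\subsection{Multivariate $t$-Distributed Loadings}
\label{app:t}

The law $t_p(\nu,\rho,\Phi)$ has density proportional to
$\bigl(\nu+(y-\rho)^\top\Phi^{-1}(y-\rho)\bigr)^{-(\nu+p)/2}$. For $\nu>2$ its
mean is $\rho$ and its covariance is $\frac{\nu}{\nu-2}\Phi$. We need nothing
else about it.

\begin{lemma}
\label{lem:rays}
Let $\bX=\bY M$, where $M\in\R^{n\times n}$ is invertible and the columns
$Y_j\sim t_p(\nu,\rho_j,\Phi_j)$ are independent, with $\Phi_j$ positive
definite. Then the law of $\bX$ determines $\nu$ and the set of lines
$\{\R m_1,\dots,\R m_n\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rays}]
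Let $w_j$ be the columns of $M^{-1}$. Since $Y_j=\bX w_j$, the matrix $\bX$ has
the density
\[
  f(x)=C\prod_{j=1}^n
  \Bigl(\nu+(xw_j-\rho_j)^\top\Phi_j^{-1}(xw_j-\rho_j)\Bigr)^{-(\nu+p)/2},
  \qquad x\in\R^{p\times n},
\]
with a constant $C>0$. Being continuous, $f$ is determined at every point by the
law of $\bX$. Take a nonzero row vector $v=\sum_ja_jm_j$ and put $x=s\,e_1v$, so
that $xw_j=sa_je_1$. The $j$-th bracket is a positive constant if $a_j=0$, and
otherwise a quadratic in $s$ with positive leading coefficient. Hence
\[
  \lim_{s\to\infty}\frac{-\log f(s\,e_1v)}{\log s}
  =(\nu+p)\cdot\#\{j: a_j\ne0\}.
\]
The minimum of this limit over $v\neq0$ is $\nu+p$, and it is attained exactly
at the nonzero multiples of the rows $m_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Suppose that the laws agree, and fix a view $d$. By Lemma~\ref{lem:rays},
$\tilde\nu=\nu$ and $\tilde m_j=\lambda_jm_{\pi(j)}$ for a permutation $\pi$ and
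scalars $\lambda_j\ne0$. Multiplying $\bY M\eqd\tilde\bY\tilde M$ on the right
by $M^{-1}$ gives $Y_{\pi(j)}\eqd\lambda_j\tilde Y_j$. Comparing means and
covariances, we obtain
\begin{equation}
\label{eq:match}
  \tilde m_j=\lambda_jm_{\pi(j)},\qquad
  \rho_{\pi(j)}=\lambda_j\tilde\rho_j,\qquad
  \Phi_{\pi(j)}=\lambda_j^2\tilde\Phi_j .
\end{equation}
A column is noise exactly when its dispersion is a multiple of $\I_p$. So $\pi$
matches noise with noise and signal with signal, and $\tilde k_d=k_d$.

For a signal column, \eqref{eq:match} says $\Sigma=\lambda_j^2\tilde\Sigma$ and
$\mu_d=\lambda_j\tilde\mu_d$. The first equation gives
$|\lambda_j|=c:=(\tr\Sigma/\tr\tilde\Sigma)^{1/2}$, which depends on neither $j$
nor $d$. If $\mu_d\ne0$, the second shows that these $\lambda_j$ have a common
sign $\varepsilon_d$. If $\mu_d=0$, it gives $\tilde\mu_d=0$, and we take
$\varepsilon_d=1$. For a noise column, \eqref{eq:match} gives
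$|\lambda_j|=c_d:=\sigma_d/\tilde\sigma_d$. Recording $\pi$ and the signs of the
$\lambda_j$ in $P_d$ and $R_d$ yields \eqref{eq:main}.

Conversely, the stated conditions give \eqref{eq:match} for some $\pi$ and
$\lambda_j$. As $\tilde\nu=\nu$, we get $Y_{\pi(j)}\eqd\lambda_j\tilde Y_j$, and
independence gives $\sum_j\tilde Y_j\tilde m_j\eqd\sum_jY_jm_j$.
\end{proof}

\subsection{Elliptical Loadings}
\label{app:ell}

We now turn to the more general results in \citep[Appendix~B]{pandeva}. The next
lemma takes the place of Lemma~\ref{lem:rays} and contains their Lemma~B.1. Its
proof uses two textbook facts. A real random variable whose characteristic
function is infinitely differentiable near $0$ has moments of all orders, given
by the derivatives at $0$ \citep[Section~2.3]{lukacs}. A normal law is
determined by its moments \citep[Section~30]{billingsley}. Degenerate normal
laws count as Gaussian.

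\begin{lemma}
\label{lem:three}
Let $\bY M\eqd\tilde\bY\tilde M$ in $\R^{p\times n}$, where $M$ and $\tilde M$
have full row rank and each of $\bY,\tilde\bY$ has independent columns. If $m_i$
is not a multiple of a row of $\tilde M$, then $Y_i$ is multivariate Gaussian.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
There are $x,y,z\in\R^n$ with $m_ix=m_iy=m_iz=1$ such that every other row of
$M$ annihilates $z$, and every row of $\tilde M$ annihilates $x$ or $y$. Indeed,
solve $Mz=e_i$. If $m_i$ lies outside the row space of $\tilde M$, take
$x=y\in\ker\tilde M$ with $m_ix=1$. Otherwise $m_i=\sum_la_l\tilde m_l$ with at
least two nonzero coefficients, say $a_1$ and $a_2$, and we solve
$\tilde Mx=e_1/a_1$ and $\tilde My=e_2/a_2$.

Fix $u\in\R^p$. Let $g_j$ and $\tilde g_l$ be the logarithms of the
characteristic functions of $u^\top Y_j$ and $u^\top\tilde Y_l$, chosen
continuous near $0$ and zero at $0$. By independence,
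\[
  \sum_jg_j(m_jt)=\sum_l\tilde g_l(\tilde m_lt)
  \qquad\text{for $t\in\R^n$ near $0$.}
\]
Write $\Delta_bF(t)=F(t+b)-F(t)$. These operators commute, and $\Delta_b$ kills
any function of $mt$ when $mb=0$. Thus $\Delta_{hx}\Delta_{hy}\Delta_{hz}$ kills
every term except $g_i(m_it)$. Evaluating at $t=sz$ gives, for some $\delta>0$,
\[
  g_i(s+3h)-3g_i(s+2h)+3g_i(s+h)-g_i(s)=0\qquad(|s|,|h|\le\delta).
\]
A sequence with zero third differences is a polynomial of degree at most two. So
$g_i$ agrees with such a polynomial on each grid
$\frac{\delta}{N}\mathbb{Z}\cap[-\delta,\delta]$, $N\geq 1$. The polynomial is
the same for all $N$, since it interpolates $g_i$ at $-\delta,0,\delta$. By
continuity it equals $g_i$ on $[-\delta,\delta]$. Hence $u^\top Y_i$ has all
moments, and its cumulants beyond the second vanish. It has the moments of a
normal law and is therefore normal. As $u$ was arbitrary, $Y_i$ is Gaussian.
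\end{proof}

A vector $Y$ is \emph{elliptical} with parameters $(\rho,\Phi)$, where $\Phi$ is
positive semi-definite, if there is a symmetric real random variable $\xi$ such
that
\[
  u^\top(Y-\rho)\eqd(u^\top\Phi u)^{1/2}\,\xi\qquad\text{for all }u\in\R^p.
\]
The pairs $(\Phi,\xi)$ and $(a^2\Phi,\xi/a)$ describe the same law. Any claim
about the scale of $\Phi$ therefore presupposes that one law for $\xi$ has been
fixed in each scale family $\{a\xi:a>0\}$, as is customary for the
$t$-distributions. We fix any such choice. The law of a non-constant $Y$ then
determines its parameters: $\rho$ is its center of symmetry, one non-constant
projection determines the law of $\xi$, and the scales of the projections give
$u^\top\Phi u$. In this case $\Phi\ne0$. For $\lambda\neq0$, the vector
$\lambda Y$ has parameters $(\lambda\rho,\lambda^2\Phi)$, which we call
\emph{proportional} to $(\rho,\Phi)$.

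\begin{theorem}
\label{thm:single}
Let $\bS A+\bZ B\eqd\tilde\bS\tilde A+\tilde\bZ\tilde B$, and assume for each of
the two representations that
\begin{enumerate}
\item $M=(A^\top\mid B^\top)^\top$ has full row rank, but need not be square;
\item the columns of $\bY=(\bS\mid\bZ)$ are independent, elliptical and
  non-Gaussian;
\item the columns of $\bS$ have parameters $(\mu_S,\Sigma_S)$, those of $\bZ$
  have parameters $(\mu_Z,\Sigma_Z)$, and these two pairs are not proportional.
\end{enumerate}
Then, after possibly exchanging the names of $(\tilde\bS,\tilde A)$ and
$(\tilde\bZ,\tilde B)$, corresponding blocks have equal sizes and
\begin{align*}
  \tilde A&=c_APA, & \tilde\Sigma_S&=\Sigma_S/c_A^2, &
  \tilde\mu_S&=\varepsilon_A\,\mu_S/c_A,\\
  \tilde B&=c_BRB, & \tilde\Sigma_Z&=\Sigma_Z/c_B^2, &
  \tilde\mu_Z&=\varepsilon_B\,\mu_Z/c_B,
\end{align*}
with $c_A,c_B>0$, signs $\varepsilon_A,\varepsilon_B$ and signed permutation
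matrices $P,R$. The nonzero entries of $P$ equal $\varepsilon_A$ if $\mu_S\ne0$,
and those of $R$ equal $\varepsilon_B$ if $\mu_Z\ne0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
By Lemma~\ref{lem:three}, applied in both directions, the rows of $M$ and of
$\tilde M$ span the same set of lines. Distinct rows of either matrix span
distinct lines, so $\tilde m_j=\lambda_jm_{\pi(j)}$ for a bijection $\pi$ and
scalars $\lambda_j\ne0$. A right inverse of $M$ gives
$Y_{\pi(j)}\eqd\lambda_j\tilde Y_j$, and hence \eqref{eq:match}. In either
representation, two columns lie in the same block exactly when their parameters
are proportional. So $\pi$ maps blocks onto blocks, and we name the blocks so
that it maps signal to signal. The computation for signal columns in the proof
of Proposition~\ref{prop:main} now applies to each block.
\end{proof}

\begin{corollary}
\label{cor:multi}
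Let each of $D$ views satisfy the assumptions of Theorem~\ref{thm:single}, with
$\Sigma_S$ and $\tilde\Sigma_S$ common to all views. Then its conclusion holds
in every view, with the same $c_A$ in all views that need no exchange. A view
needs no exchange if the signal parameters of each representation are not
proportional to the noise parameters of the other.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Without an exchange we have $c_A=(\tr\Sigma_S/\tr\tilde\Sigma_S)^{1/2}$, which
does not depend on the view. An exchange is needed only if $\pi$ matches a
signal column with a noise column, and then \eqref{eq:match} makes their
parameters proportional.
\end{proof}

\begin{remark}
These are Theorem~B.2 and Corollary~B.1 of \citep{pandeva}. Their Theorem~B.1 is
the case in which both noise blocks are empty, where no exchange occurs. The
printed statements omit the signs and the exchange, but neither can be avoided.
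For the signs, see Remark~\ref{rem:signs}. For the exchange, note that the
assumptions of Theorem~\ref{thm:single} are symmetric in the two blocks, so
$\bS A+\bZ B=\bZ B+\bS A$ gives two admissible representations whose signal
blocks can differ in size. In Definition~\ref{def:model}, the isotropy of the
noise rules this out.
\end{remark}

\end{document}
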